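# Minimax rate for manifold estimation under ball noise of unknown varying radius

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal X_n=\{X_1,\dots,X_n\}\subset\mathbb R^d$ be an iid sample of $X=Y+U$, where $Y$ lies on a compact $d'$-dimensional manifold $M$ with positive reach and, given $Y=y$, the noise $U$ is isotropic on a ball of radius $\rho(y)$. The radius is an unknown $K$-Lipschitz function that does not tend to zero with $n$. The noise density is also unknown, may vary arbitrarily with $y$, and is only assumed to be of order $(\rho(y)-\|u\|)^\alpha$. When $\rho$ is constant, $M$ is the medial axis of the support of $X$. We show that for every $K>0$ the support fails to determine $M$, whereas the distribution still does. If $K<1$ and the radius is less than $\sqrt{1-K^2}$ times the reach, the minimax Hausdorff rate is $(\ln n/n)^{2/(2d'+2\alpha+3)}$ in every ambient dimension, except for curves with $\alpha=0$, where it is $n^{-2/5}$. If $K>1$ and $d'\ge2$, the minimax risk tends to zero more slowly than any power of $n$.

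**Keywords:** Geometric inference, manifold estimation, medial axis, heteroscedastic noise, minimax rate

## 1 Introduction

The inner medial axis $\mathcal M(S)$ of a compact set $S\subset\mathbb R^d$, which goes back to Blum [4], consists of the points of $S$ with more than one nearest point on $\partial S$. It has a natural use in statistics. Suppose that $Y$ is drawn on a manifold $M$, that we observe $X=Y+U$, and that the support of $U$ given $Y=y$ is the ball $\overline B(0,\rho(y))$. The support of $X$ is then

$$S=\bigcup_{y\in M}\overline B(y,\rho(y)).$$

If $\rho$ is constant and smaller than the reach of $M$, then $M=\mathcal M(S)$, so $M$ can be estimated from the observations close to $\partial S$. This was done for planar filaments in [9] and in any dimension by Aaron [2].

The last section of [2] asks what happens when the radius varies. It suggests that, at least in the plane, $M$ remains the medial axis, and hence identifiable, if $\rho$ is $K$-Lipschitz with $K<1$. We answer this question and find the optimal rate of estimation.

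Earlier work on noisy manifolds follows three main directions. In the first, the noise is small and the error depends on its size [1, 14, 16]. In the second, the data fill a tube of constant radius, whose shape or symmetry gives polynomial rates [2, 3, 9, 11]. In the third, the noise is independent of $Y$, either Gaussian [8, 10] or unknown with independent blocks [6], and the rates are logarithmic at best. To our knowledge, no rate was available for isotropic noise of fixed size whose radius and density are unknown and depend on the latent point.

The difficulty is that a ball can be hidden inside the union of the others, however small $K$ is. Its centre can then be moved without changing $S$. So the suggestion of [2] fails, and no method based on the support alone can be consistent. Nevertheless $K<1$ turns out to be the right condition. Under it, neighbouring spheres cross each other and leave a singularity in the density, even in the interior of $S$. This singularity is nearly symmetric about $M$, and it can replace the boundary.

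To use it, let $T$ be an approximate tangent space, and write $x=x_T+x_\perp$ for the decomposition along $T$ and $T^\perp$. For a centre $z$, a radius $r$ and a bandwidth $h$, put

$$V_{z,r}(x)=\psi\Big(\frac{\|x-z\|-r}{h}\Big)\,\chi(\|\omega_T\|^2)\,\omega_\perp,\qquad \omega=\frac{x-z}{\|x-z\|},\qquad W_{z,r}=\frac{\operatorname{div}V_{z,r}}{d-d'}.\tag{1}$$

Here $\psi$ oscillates, and $\chi$ removes the directions close to $T$. Both functions in (1) live on a thin spherical shell. We look for a shell on which the sample mean $\overline W$ is large, and we move the current estimate by $\overline V/\overline W$. The unknown noise law cancels in this ratio to first order. Repeating the correction gives the minimax rate.

Several ingredients have precedents. Scanning shells is the principle of the Hough transform for spheres [15], and the selection of directions is guided by the theory of visible singularities in tomography [17]. Estimation by tangent patches is used in [1], and iterative refinement in [3, 16]. Our identifiability proof uses Newtonian potentials, as in the theory of mother bodies [12], and the lower bound for $K>1$ uses two oppositely oscillating manifolds, as in [10].

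Section 2 gives the hypotheses, the results, two applications and the proofs. Section 3 summarizes the algorithm, and Section 4 lists what remains open.

## 2 Hypotheses and main results

### 2.1 Shape and noise hypotheses

Fix integers $1\le d'<d$ and real numbers $0<\rho_-<\rho_+<\tau$, $\alpha\ge0$, $R>0$ and $L\ge1$. We write $d_h$ for the Hausdorff distance. We set $t_+^\alpha=t^\alpha$ for $t>0$ and $t_+^\alpha=0$ otherwise. The reach of $M$ is the supremum of the $t$ such that every point at distance less than $t$ from $M$ has a unique nearest point in $M$.

**Definition 1.** *Let $K>0$. A law of $(Y,U)$ is a model of the class $\mathcal P(K)$ if the following conditions hold.*

1. *The law $\mu$ of $Y$ is supported by a compact connected $d'$-dimensional $\mathcal C^1$ submanifold $M\subset\overline B(0,R)$, without boundary and with reach at least $\tau$.*
2. *The density of $\mu$ with respect to the volume measure of $M$ lies between $1/L$ and $L$.*
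3. *There is a function $\rho:M\to[\rho_-,\rho_+]$, with $|\rho(y)-\rho(y')|\le K\|y-y'\|$, such that given $Y=y$ the noise $U$ has a density $u\mapsto q_y(\|u\|)$ satisfying*
$$L^{-1}(\rho(y)-t)_+^\alpha\le q_y(t)\le L(\rho(y)-t)_+^\alpha .$$

The function $(y,t)\mapsto q_y(t)$ is only assumed to be measurable. For $\alpha=0$, the third condition says that the noise is isotropic with a density bounded above and below on its ball. A basic example is

$$q_y(t)=c_{d,\alpha}\,\rho(y)^{-d}\big(1-t^2/\rho(y)^2\big)_+^\alpha,\tag{2}$$

which is the uniform law when $\alpha=0$.

In the negative results (Proposition 1 and Theorems 3 and 4), $R$ and $L$ are assumed to be large enough in terms of the other parameters.

**Proposition 1.** *For every $K>0$ there are two models in $\mathcal P(K)$, with $\mathcal C^\infty$ manifolds and radii and with noise (2), that have different manifolds and the same support $S$. In particular, one of the two manifolds is not $\mathcal M(S)$. If isotropy is dropped from Definition 1, even the law of $X$ does not determine $M$.*

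We will use the following notion from [2].

**Definition 2.** *A set $\mathcal Z$ is a $(\gamma^2,\gamma)$-estimation of $M$ if every point of $\mathcal Z$ is within $\gamma^2$ of $M$ and every point of $M$ is within $\gamma$ of $\mathcal Z$.*

### 2.2 Main results

Let $\mathcal R_n(K)=\inf_{\hat M}\sup_{\mathcal P(K)}\mathbb E\,d_h(\hat M,M)$ be the minimax risk. Put $\nu=2d'+2\alpha+3$ and

$$\delta_n=\begin{cases}(\ln n/n)^{2/\nu}&\text{if }(d',\alpha)\ne(1,0),\\[2pt] n^{-2/5}&\text{if }(d',\alpha)=(1,0).\end{cases}$$

**Theorem 1.** *For every $K>0$, two models of $\mathcal P(K)$ that give the same law to $X$ have the same $M$ and the same $\mu$. For every $\varepsilon>0$ there is an estimator $\tilde M$, with values in a fixed finite family of manifolds, such that*
$$\sup_{\mathcal P(K)}\mathbb P\big(d_h(\tilde M,M)>\varepsilon\big)\le C_\varepsilon e^{-c_\varepsilon n}.$$
*In particular $\mathcal R_n(K)\to0$.*

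The next theorem is the main result.

**Theorem 2.** *Suppose that $K<1$ and $\rho_+<\tau\sqrt{1-K^2}$. There are an estimator $\hat M\subset\overline B(0,R+1)$ and a constant $C$ such that*
$$\sup_{\mathcal P(K)}\mathbb P\big(d_h(\hat M,M)>C\delta_n\big)\le Cn^{-2}.$$
*Hence $\mathcal R_n(K)=O(\delta_n)$, and $d_h(\hat M,M)\le C\delta_n$ eventually almost surely.*

The rate is optimal, logarithm included.

**Theorem 3.** *For every $K>0$ there is $c>0$ such that $\mathcal R_n(K)\ge c\,\delta_n$ for large $n$. This holds already on a subclass where $\rho$ is the restriction of a known smooth function on $\mathbb R^d$ and the noise is (2).*

Finally, the bound $1$ on the Lipschitz constant cannot be raised, however small the noise is compared with the reach.

**Theorem 4.** *If $K>1$ and $d'\ge2$, then $n^a\mathcal R_n(K)\to\infty$ for every $a>0$.*

### 2.3 Applications

**Filament estimation.** For planar curves, with isotropic noise independent of $Y$ and edge exponent $\alpha$, the estimators of [9] converge at the rate $(\ln n/n)^{2/(2\alpha+5)}$. By Theorem 2, this rate can still be reached for closed curves in any $\mathbb R^d$ when the thickness and the noise density change along the filament. In that setting it is optimal for $\alpha>0$. For $\alpha=0$, exactly the logarithm can be removed.

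**Manifold estimation.** For constant radius and $\alpha=0$, it is conjectured in [2] that the $\lambda$-medial axis estimator has rate $(\ln n/n)^{2/(d+1+2d')}$. When the noise is isotropic and the densities are bounded, Theorem 2 with a small $K$ covers every constant radius below the reach. It gives the exponent $2/(2d'+3)$, which is larger as soon as $d\ge3$. We make no claim about the $\lambda$-medial axis estimator itself, or about optimality when the radius is known to be constant.

### 2.4 Proofs

The constants $c,C>0$ depend only on the parameters of the class, unless stated otherwise, and may change from line to line. We extend $\rho$ to a $K$-Lipschitz function from $\mathbb R^d$ to $[\rho_-,\rho_+]$. We use three standard facts about submanifolds with reach at least $\tau$.

- **(G1)** For $y,y'\in M$, $d(y'-y,T_yM)\le\|y'-y\|^2/(2\tau)$ [7, Theorem 4.18].
- **(G2)** In the ball $B(y,c)$, $M$ is the graph over $y+T_yM$ of a map that vanishes at $y$ together with its differential, and this differential is $C$-Lipschitz (see [5, 7]). In particular, $\mu(B(x,t))\le Ct^{d'}$ for all $x$ and $t$, and $d(y+u,M)\le C\|u\|^2$ for small $u\in T_yM$.
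- **(G3)** A lower bound on the reach passes to Hausdorff limits. A diffeomorphism close enough to the identity in $\mathcal C^2$ maps a set of reach at least $2\tau$ to a set of reach at least $\tau$ [7, Theorems 4.13 and 4.19].

#### Proof of Theorem 1

Consider two models, indexed by $i=1,2$, with the same law of $X$ and hence the same support $S$. Let $\Gamma$ be the fundamental solution of the Laplacian, and put $\Psi=\Gamma*(\mu_1-\mu_2)$. This function is harmonic outside $M_1\cup M_2$.

For $x\notin S$, the function $\Gamma(x-\cdot)$ is harmonic near each ball $\overline B(y,\rho_i(y))$, $y\in M_i$. Isotropy and the mean value property give $\mathbb E\,\Gamma(x-X)=\Gamma*\mu_i(x)$. Thus $\Psi=0$ on $S^c$. It is enough to show that $\Psi=0$ almost everywhere, because its Laplacian is $\mu_1-\mu_2$.

If $d'\le d-2$, the complement of $M_1\cup M_2$ is connected, and analyticity concludes.

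Suppose that $d'=d-1$. Then $\Psi$ is continuous by the bound on $\mu_i(B(x,t))$ in (G2). The complement of $M_i$ has two components. Let $\ell_i$ be the signed distance to $M_i$, positive in the bounded one. On $\{|\ell_i|<\tau\}$ it is $\mathcal C^1$ and varies at unit speed along the normals. Also $S\subset\{|\ell_i|\le\rho_+\}$. Fix $\tau'\in(\rho_+,\tau)$. We first claim that

$$|\ell_1(x)|>\rho_+\ \Longrightarrow\ \ell_1(x)\ell_2(x)>0.\tag{3}$$

The sets $\{\ell_1>\rho_+\}$ and $\{\ell_1<-\rho_+\}$ are connected, since sliding points along the normals maps the two sides of $M_1$ continuously onto them. They avoid $S\supset M_2$, so $\ell_2$ has a constant sign on each. The second set is unbounded, so $\ell_2<0$ there. If $\ell_2<0$ on the first set too, then $\{|\ell_1|\le\rho_+\}$ contains $\{\ell_2>0\}$, and hence a ball of radius $\tau'$. Following the normal to $M_1$ through the centre of this ball gives a contradiction. This proves (3).

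Next, every component $O$ of $\{\ell_1\ell_2>0\}$ meets $S^c$. Suppose that $O\subset S$ and, changing both signs if necessary, that $\ell_1,\ell_2>0$ on $O$. The function $\min(\ell_1,\ell_2)$ reaches its maximum $t\in(0,\rho_+]$ over $O$ at some $x\in O$. At this point $\ell_1=\ell_2=t$ and $\nabla\ell_1=-\nabla\ell_2$. Then $x'=x+(\tau'-t)\nabla\ell_1(x)$ satisfies $\ell_1(x')=\tau'$ and $\ell_2(x')=2t-\tau'$, and the latter is positive by (3). Both functions are therefore positive on $[x,x']$. So $x'\in O\setminus S$, a contradiction.

By analyticity, $\Psi=0$ on $\{\ell_1\ell_2>0\}$. Every $x\in M_1\cup M_2$ belongs to the closure of this set. This is clear unless $\ell_1(x)=\ell_2(x)=0$ with opposite gradients, and in that case $x+\tau'\nabla\ell_1(x)$ would violate (3). So $\Psi$ vanishes on $M_1\cup M_2$ and near infinity, and the maximum principle gives $\Psi=0$.

We now build $\tilde M$. There is an integer $k$ with the following property: if the moments of $X$ of order at most $k$ under two models differ by at most $1/k$, then $d_h(M_1,M_2)\le\varepsilon$.

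Suppose not, and take a pair of counterexamples for each $k$. By (G2), (G3) and the Arzelà–Ascoli theorem, there is a subsequence along which the manifolds converge locally as $\mathcal C^1$ graphs, the radii converge locally uniformly, and the laws of $(Y,U)$ converge weakly. Isotropy and the two-sided bounds on the laws of $Y$ and $(Y,U)$ pass to the limit. The two limits thus satisfy Definition 1 with $L^3$ in place of $L$. They have different manifolds and the same law of $X$, which is impossible.

Take finitely many models whose moment vectors form a $1/(3k)$-net, in the sup norm, of all moment vectors of the class. Let $\tilde M$ be the manifold of the one closest to the empirical moments. Hoeffding's inequality concludes. □

#### Proof of Theorem 2

Fix numbers $\rho^*,\theta,\theta_1$ and an integer $N$ such that

$$\rho_+<\rho^*,\qquad K<\theta<\theta_1<\sqrt{1-(\rho^*/\tau)^2},\qquad N\ge d'+\alpha+5 .$$

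In (1), let $\chi$ be smooth, positive on $[0,\theta^2)$ and zero on $[\theta^2,1]$. Let $\psi=\varphi^{(N)}$, where $\varphi$ is smooth, is supported in $[-1,1]$, and has a Fourier transform with no real zero. For instance, if $\varphi_0$ is a bump function, then $\varphi(t)=e^{at}\varphi_0(t)$ is suitable for all but countably many real $a$. The functions $\psi,\psi',\psi''$ are orthogonal to the polynomials of degree less than $N$.

The first lemma shows that a shell only responds to radial functions centred near its own centre, provided the two centres differ in a direction close to $T$.

**Lemma 1.** *Let $g\in\{\psi,\psi',\psi''\}$, $r\in[\rho_-/2,\rho^*]$ and $h\le\rho_-/4$. Let $b$ be a function on $\{\rho_-/4\le\|x\|\le2\rho^*\}$ with $\mathcal C^N$ norm at most $C$, which vanishes where $\|x_T\|\ge\theta\|x\|$. Suppose that $\|w\|\le2\rho^*$, and that either $\|w\|\le h$ or $\|w_T\|\ge\theta_1\|w\|$. Then, for every bounded measurable $q$ on $[0,\infty)$,*

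$$\Big|\int g\Big(\frac{\|x\|-r}{h}\Big)b(x)\,q(\|x-w\|)\,dx\Big|\le Ch\Big(1+\frac{\|w\|}{h}\Big)^{-N}\sup_{t\ge r-\|w\|-h}|q(t)| .$$

*Proof.* If $\|w\|\le h$, it suffices to note that the shell has volume $O(h)$. Otherwise write $x=\varrho\big(\lambda w/\|w\|+\sqrt{1-\lambda^2}\,e\big)$, where $e$ is a unit vector orthogonal to $w$, and put

$$\tilde b(\varrho,\lambda)=\varrho^{d-2}(1-\lambda^2)^{(d-3)/2}\int b(x)\,de .$$

Since $\theta<\theta_1$, this function vanishes for $\lambda$ in a fixed neighbourhood of $\pm1$. Extended by zero to $|\lambda|\ge1$, it has a bounded $\mathcal C^N$ norm.

Replace the variable $\lambda$ by $t=\|x-w\|$, so that $\lambda(\varrho,t)=(\varrho^2+\|w\|^2-t^2)/(2\varrho\|w\|)$. The integral becomes

$$\frac1{\|w\|}\int_{t>0,\ |t-r|\le\|w\|+h}t\,q(t)\int g\Big(\frac{\varrho-r}{h}\Big)\,\tilde b\big(\varrho,\lambda(\varrho,t)\big)\,d\varrho\,dt .$$

The derivatives of $\lambda$ in $\varrho$ are $O(1/\|w\|)$. So the $N$-th derivative of $\varrho\mapsto\tilde b(\varrho,\lambda(\varrho,t))$ is $O(\|w\|^{-N})$. By Taylor's formula and the vanishing moments of $g$, the inner integral is $O(h(h/\|w\|)^N)$. The range of $t$ has length at most $4\|w\|$, which concludes. □

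Call $(p,T)$ an *$\varepsilon$-frame with base point $y_0\in M$* if $\|p-y_0\|\le\varepsilon^2$ and the orthogonal projections onto $T$ and $T_{y_0}M$ differ by at most $\varepsilon$ in operator norm. By (G1), for every $y\in M$,

$$\|(y-y_0)_\perp\|\le\varepsilon\|y-y_0\|+\frac{\|y-y_0\|^2}{2\tau}.\tag{4}$$

In Lemmas 2, 4 and 5, $(p,T)$ is an $\varepsilon$-frame and $\varepsilon^{3/2}\le h\le\varepsilon$. A pair $(z,r)$ is *$A$-admissible* if

$$z\in p+T,\qquad\|z-p\|\le Ah,\qquad r\in[\rho_-/2,\rho^*],\qquad r\ge\rho(y_0)-Ah .$$

We write $\mathbb EV=\mathbb EV_{z,r}(X)$, $\mathbb EW=\mathbb EW_{z,r}(X)$ and $\langle y\rangle=1+\|y-z\|/h$. By (G2) and a dyadic decomposition,

$$\int_{\langle y\rangle\ge B}\langle y\rangle^{-d'-1}\,\mu(dy)\le Ch^{d'}/B\qquad\text{for all }B\ge1.\tag{5}$$

**Lemma 2.** *For every $A$ there is $C_A$ such that, for $\varepsilon$ small enough in terms of $A$, every $A$-admissible pair satisfies*

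$$\big|\mathbb E[W_{z,r}(X)\mid Y=y]\big|\le C_Ah^\alpha\langle y\rangle^{-d'-1},\tag{6}$$

$$\big\|\mathbb EV-(\mathbb EW)\,(y_0-p)_\perp\big\|\le C_A\,\varepsilon\,h^{d'+\alpha+1}.\tag{7}$$

*Proof.* In this proof the constants may depend on $A$. Fix $y\in M$ and put $w=y-z$. If $\|w\|>2\rho^*$, the ball $\overline B(y,\rho(y))$ misses the shell and $y$ contributes nothing. So assume that $\|w\|\le2\rho^*$.

We have $\|y-y_0\|\le\|w\|+(A+1)h$ and $w_\perp=(y-y_0)_\perp+(y_0-p)_\perp$. Then (4) gives

$$\|w_\perp\|\le C(\varepsilon^2+\varepsilon\|w\|)+\frac{\|w\|^2}{2\tau}\le C\varepsilon^2\langle y\rangle^2,\qquad\|(y-y_0)_\perp\|\le C\varepsilon h\langle y\rangle^2.\tag{8}$$

If $\|w\|>h$, the first inequality yields $\|w_\perp\|/\|w\|\le C\sqrt\varepsilon+\rho^*/\tau\le\sqrt{1-\theta_1^2}$. In all cases, therefore, every point $w'$ of the segment $[w_T,w]$ satisfies the hypothesis of Lemma 1, and $1+\|w'\|/h\ge c\langle y\rangle$.

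Define
$$\mathbf V(w')=\int V_{z,r}(z+x)\,q_y(\|x-w'\|)\,dx,\qquad \mathbf W=\frac{\operatorname{div}\mathbf V}{d-d'}.$$
The conditional expectations of $V_{z,r}(X)$ and $W_{z,r}(X)$ given $Y=y$ are $\mathbf V(w)$ and $\mathbf W(w)$. Since $r\ge\rho(y_0)-Ah$ and $\rho$ is Lipschitz, we have $q_y(t)\le C(h\langle y\rangle)^\alpha$ for $t\ge r-\|w\|-h$. We let the derivatives fall on $V_{z,r}$ and apply Lemma 1. This gives

$$\|D^j\mathbf V(w')\|\le Ch^{1+\alpha-j}\langle y\rangle^{\alpha-N}\qquad\text{for }j\le2\text{ and }w'\in[w_T,w],\tag{9}$$

and (6) follows.

We now use the symmetry. For every orthogonal map $O$ that fixes $T$ pointwise, $\mathbf V(Ow')=O\mathbf V(w')$. As $\mathbf V$ takes its values in $T^\perp$, it vanishes on $T$. Moreover the restriction of $D\mathbf V(w_T)$ to $T^\perp$ commutes with all these maps, so it is a multiple of the identity. Taking the trace shows that the multiple is $\mathbf W(w_T)$. By Taylor's formula, (8) and (9),

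$$\|\mathbf V(w)-\mathbf W(w)w_\perp\|\le C\|w_\perp\|^2\sup_{[w_T,w]}\|D^2\mathbf V\|\le C\varepsilon^4h^{\alpha-1}\langle y\rangle^{\alpha+4-N}.$$

We have $\varepsilon^4/h\le\varepsilon h$. Using (8) and (9) again to replace $w_\perp$ by $(y_0-p)_\perp$, we obtain

$$\|\mathbf V(w)-\mathbf W(w)(y_0-p)_\perp\|\le C\varepsilon h^{\alpha+1}\langle y\rangle^{-d'-1}.$$

Integrating in $y$ with (5) gives (7). □

Inequality (7) is useful only if $\mathbb EW$ is not too small. The densities and the radius are irregular, so the contributions of different spheres could cancel. The next two lemmas show that they cannot cancel on all shells. The first is an elementary statement of Holmgren type (compare [13, Chapter 8]).

**Lemma 3.** *Let $\kappa:\mathbb R^{d'}\to\mathbb R$ be $K$-Lipschitz, and let $F$ be a measurable function with*
$$c(\kappa(s)-v)_+^\alpha\le F(s,v)\le C(\kappa(s)-v)_+^\alpha.$$
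*Then the tempered distribution $\hat F$ does not vanish identically on the cone $\mathcal C=\{(\xi,\sigma):\|\xi\|<\theta|\sigma|\}$.*

*Proof.* Suppose that it does. Let $s_1$ be a point where $\kappa$ is differentiable, with gradient $k$, so that $\|k\|\le K$. The functions
$$\lambda^{-\alpha}F(s_1+\lambda s,\kappa(s_1)+\lambda v)$$
are bounded by $C(\|s\|+|v|)^\alpha$, and their Fourier transforms vanish on $\mathcal C$. Along a sequence $\lambda\to0$, they converge as tempered distributions to a function $F_0$ comparable to $(k\cdot s-v)_+^\alpha$.

The function $G(s,v)=F_0(s,v+k\cdot s)$ is comparable to $(-v)_+^\alpha$. Its Fourier transform $\hat G(\xi,\sigma)=\hat F_0(\xi-\sigma k,\sigma)$ vanishes for $\|\xi\|<(\theta-K)|\sigma|$.

Take a nonzero Schwartz function $\phi\ge0$ with $\hat\phi$ supported in the unit ball. The function $v\mapsto\int G(s,v)\phi(s)\,ds$ has a compactly supported Fourier transform, so it agrees almost everywhere with an entire function. But it is zero for $v>0$ and positive for $v<0$, a contradiction. □

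Identify $T$ with $\mathbb R^{d'}$ through an orthonormal basis. Let $\mathcal G_A$ be the grid of pairs $(z,r)$ such that
$$z\in p+h^2\mathbb Z^{d'},\qquad \|z-p\|\le Ah,\qquad r\in h^2\mathbb Z\cap[\rho_-/2,\rho^*].$$

**Lemma 4.** *There are constants $A$ and $c_0>0$ such that, for $\varepsilon$ small enough and every model of $\mathcal P(K)$, some $A$-admissible pair of $\mathcal G_A$ satisfies $|\mathbb EW|\ge2c_0h^{d'+\alpha}$.*

*Proof.* Suppose not. For each integer $k$ there are then a model, a frame with $\varepsilon\le1/k$ and a bandwidth $h$ such that $|\mathbb EW|\le h^{d'+\alpha}/k$ for all $k$-admissible pairs of $\mathcal G_k$. Choose coordinates with $p=0$ and $T=\mathbb R^{d'}$.

Let $\Lambda_k$ be the image of the measure $h^{-d'-\alpha-1}q_y(t)\,t^{d-1}\,dt\,\mu(dy)$ under the map

$$(y,t)\mapsto(s,v)=\Big(\frac yh,\frac{t-\rho(y_0)}h\Big).$$

Since $\|y_0\|/h\le\sqrt\varepsilon$, (G2) shows that the dilated manifolds $M/h$ converge to $T$, locally as $\mathcal C^1$ graphs. Along a subsequence, the $K$-Lipschitz functions $s\mapsto(\rho(hs)-\rho(y_0))/h$ converge locally uniformly to some $\kappa$. By the two-sided bounds of Definition 1, along a further subsequence $\Lambda_k$ converges vaguely to a measure $F(s,v)\,ds\,dv$ on $T\times\mathbb R$, where $F$ is as in Lemma 3.

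Fix $(s_0,v_0)\in T\times\mathbb R$, and choose grid pairs with $z/h\to s_0$ and $(r-\rho(y_0))/h\to v_0$. For large $k$ they are $A'$-admissible, with $A'$ independent of $k$. In polar coordinates,

$$h^{-d'-\alpha}\,\mathbb EW=\int\Phi_k\,d\Lambda_k,\qquad\Phi_k(s,v)=h\int_{\|\omega\|=1}W_{z,r}\big(hs+(\rho(y_0)+hv)\omega\big)\,d\omega .$$

With the notation of (1),
$$(d-d')\,hW_{z,r}(x)=\psi'\Big(\frac{\|x-z\|-r}{h}\Big)\chi(\|\omega_T\|^2)\|\omega_\perp\|^2+O(h).$$
Hence $\Phi_k$ converges locally uniformly. On $T\times\mathbb R$ its limit is $\Phi(s-s_0,v-v_0)$, where

$$\Phi(s,v)=\int_T\psi'(v+s\cdot\eta)\,\tilde\chi(\eta)\,d\eta,\qquad\tilde\chi(\eta)=c\,\chi(\|\eta\|^2)(1-\|\eta\|^2)_+^{(d-d')/2}.$$

The function $\tilde\chi$ is smooth, and it is positive exactly for $\|\eta\|<\theta$. Integration by parts in $\eta$ gives $|\Phi(s,v)|\le C(1+\|s\|)^{-N}$. Also $\Phi(s,v)=0$ for $|v|>1+\|s\|$.

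For bounded $s$, the functions $\Phi_k(s,\cdot)$ are supported in a fixed interval. By (5) and (6), the contribution of $\|s-s_0\|\ge B$ to $\int\Phi_k\,d\Lambda_k$ is $O(1/B)$, uniformly in large $k$. So we can pass to the limit, and we find

$$\iint F(s,v)\,\Phi(s-s_0,v-v_0)\,ds\,dv=0\qquad\text{for all }(s_0,v_0).\tag{10}$$

Fourier inversion of $\psi'$ and the substitution $\xi=\sigma\eta$ give

$$\hat\Phi(\xi,\sigma)=(2\pi)^{d'}(i\sigma)^{N+1}\hat\varphi(\sigma)\,|\sigma|^{-d'}\,\tilde\chi(\xi/\sigma).$$

This function is smooth and has no zero on $\mathcal C$. So every Schwartz function whose Fourier transform has compact support in $\mathcal C$ is the convolution of $\Phi$ with a Schwartz function. By (10) and Fubini's theorem, it is orthogonal to $F$. Thus $\hat F$ vanishes on $\mathcal C$, which contradicts Lemma 3. □

From now on $A$ and $c_0$ are those of Lemma 4. Given a batch of $n'\le n$ observations independent of the frame, let $\overline V$ and $\overline W$ be the sample means of $V_{z,r}$ and $W_{z,r}$. We use the following rule.

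> **Selection rule.** Among the pairs of $\mathcal G_A$ such that $|\overline W|\ge c_0h^{d'+\alpha}$, select one with the largest $r$.

**Lemma 5.** *Put $\Delta=h^{2-\nu/2}\sqrt{\ln n/n'}$. If $\varepsilon$ and $\Delta/h$ are small enough, then with probability at least $1-Cn^{-5}$ a pair is selected, and it satisfies*

$$\Big\|\frac{\mathbb EV}{\overline W}-(y_0-p)_\perp\Big\|\le C\Big(\varepsilon h+\varepsilon^2\frac\Delta h\Big),\qquad\Big\|\frac{\overline V}{\overline W}-(y_0-p)_\perp\Big\|\le C(\varepsilon h+\Delta).\tag{11}$$

*Proof.* The density of $X$ is bounded by $L\rho_+^\alpha$. The functions $V_{z,r}$ and $hW_{z,r}$ are bounded and supported in a set of volume $O(h)$. The condition $\Delta\le h$ implies $n'\ge h^{-3}\ln n$, so the size of $\mathcal G_A$ is polynomial in $n$. By Bernstein's inequality and a union bound, with the required probability all pairs of $\mathcal G_A$ satisfy

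$$\|\overline V-\mathbb EV\|+h\,|\overline W-\mathbb EW|\le C\sqrt{h\ln n/n'}=C\Delta h^{d'+\alpha}.\tag{12}$$

If $\Delta/h$ is small, the pair given by Lemma 4 passes the threshold. The selected pair has a radius at least as large, so it is $A$-admissible. Then (11) follows from (7), (12), $|\overline W|\ge c_0h^{d'+\alpha}$ and $\varepsilon^2\le h$. □

The point $p+(y_0-p)_\perp$ equals $y_0+(p-y_0)_T$. By (G2) and the definition of a frame,

$$d\big(p+(y_0-p)_\perp,M\big)\le C\varepsilon^3.\tag{13}$$

It remains to produce frames and to iterate.

**From points to frames.** Let $\mathcal Z$ be a finite $(\gamma^2,\gamma)$-estimation of $M$, with $\gamma$ small. For $x\in\mathcal Z$, choose successively $x_1,\dots,x_{d'}$ in $\mathcal Z\cap\overline B(x,5\gamma)$, each as far as possible from the affine span of $x$ and the preceding points. Let $T_x$ be the span of the vectors $x_i-x$, and put

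$$\hat M(\mathcal Z)=\bigcup_{x\in\mathcal Z}(x+T_x)\cap\overline B(x,\gamma).$$

Let $y\in M$ be within $\gamma^2$ of $x$. For each unit vector $u\in T_yM$, (G2) shows that some point of $\mathcal Z$ is within $2\gamma$ of $x+3\gamma u$. Taking $u$ orthogonal to the directions already chosen, we see that each $x_i$ is at distance at least $\gamma$ from the preceding span.

The vectors $(x_i-x)/\gamma$ thus have norm at most $5$ and Gram determinant at least $1$. By (G1), they are within $C\gamma$ of $T_yM$. So the angle between $T_x$ and $T_yM$ is $O(\gamma)$. With (G2), this gives a constant $C_1\ge1$ such that

- $d_h(\hat M(\mathcal Z),M)\le C_1\gamma^2$;
- $(p,T_x)$ is a $C_1\gamma$-frame for every $p\in(x+T_x)\cap\overline B(x,2\gamma)$.

**One stage, when $(d',\alpha)\ne(1,0)$.** Take a $\gamma/8$-net of each patch of $\hat M(\mathcal Z)$, and extract from their union a maximal $\gamma/8$-separated subset. Call its points *anchors*. There are $O(\gamma^{-d'})$ of them, and every point of $M$ is within $\gamma/4+C_1\gamma^2$ of one of them. Each anchor $p$ comes with an $\varepsilon$-frame, where $\varepsilon=C_1\gamma$.

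Set $h=c_1\gamma$, take a new batch of size $n'=\lceil C_2\gamma^{-\nu}\ln n\rceil$, and replace each anchor $p$ by $p+\overline V/\overline W$. By (11) and (13), each new point is within

$$C\big(C_1c_1+c_1^{2-\nu/2}C_2^{-1/2}\big)\gamma^2+C\gamma^3$$

of $M$, and it has moved by $O(\gamma^2)$. Here $C$ does not depend on $c_1$ or $C_2$. Choose $c_1$ small, then $C_2$ large, then $\gamma_0$ small. For $\gamma\le\gamma_0$ the hypotheses of Lemma 5 hold, and the new points form a $((\gamma/2)^2,\gamma/2)$-estimation of $M$.

**One stage, when $(d',\alpha)=(1,0)$.** Here $\nu=5$, and we gain a logarithm by averaging over finer bandwidths. Keep the same anchors, with $\varepsilon=C_1\gamma$ and $h=c_1\gamma$. Let $h_j=2^{-j}h$ for $0\le j<J$, where $J$ is the largest integer with $h_{J-1}\ge\varepsilon^{3/2}$. Then $J$ is of order $\ln(1/\gamma)$.

Given an anchor $p$ and a unit vector $u$ spanning $T$, put $p_{ji}=p+ih_ju$ for $0\le i<2^j$. Each $(p_{ji},T)$ is an $\varepsilon$-frame. Its base point $y_{ji}$ is within $3h$ of $y_0$, so (4) gives

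$$\|(y_{ji}-p_{ji})_\perp-(y_0-p)_\perp\|\le C\varepsilon h .$$

Take two new batches, each of size $n'=\lceil C_2\gamma^{-5}\ln n/J\rceil$, with $C_2\ge1$. With the first batch, apply the selection rule to each $(p_{ji},T)$ at bandwidth $h_j$. This gives a centre $z_{ji}$, a function $V_{ji}$ and a sample mean $\overline W_{ji}$. Lemma 5 applies, because the corresponding ratio $\Delta/h_j$ is at most $(\gamma^{1/2}J)^{1/2}$, which tends to zero with $\gamma$. Define

$$H=\frac1J\sum_{j<J}2^{-j}\sum_{i<2^j}\frac{V_{ji}}{\overline W_{ji}} .$$

We condition on the first batch. The first inequality of (11) gives

$$\|\mathbb EH(X)-(y_0-p)_\perp\|\le C\varepsilon h+o(\gamma^2).$$

The coefficients of the $V_{ji}$ in $H$ are at most $1/(c_0Jh)$ in absolute value, so $\|H\|_\infty\le C/(J\varepsilon^{3/2})$. The functions $V_{ji}$ are also almost orthogonal: for $j'\le j$,

$$\Big|\int V_{ji}\cdot V_{j'i'}\,dx\Big|\le Ch_j\Big(\frac{h_j}{\max(h_{j'},\|z_{ji}-z_{j'i'}\|)}\Big)^N.\tag{14}$$

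To get the bound with $h_{j'}$, use polar coordinates around $z_{ji}$, the vanishing moments of $\psi$, and $\|V_{j'i'}\|_{\mathcal C^N}\le Ch_{j'}^{-N}$. The other bound is Lemma 1, with $w=z_{j'i'}-z_{ji}\in T$, with $q$ the radial factor of $V_{j'i'}$, and with $b$ the scalar product of the two angular factors. This $b$ is smooth on the annulus because $\|w\|=O(h)$.

Each $z_{j'i'}$ is within $Ah_{j'}$ of $p_{j'i'}$. So the sum of (14) over $i'$ is at most $Ch_j2^{-N(j-j')}$. Summing then over $j'\le j$, over $i$ and over $j$ gives at most $CJh$. Hence $\int\|H\|^2\le C/(Jh)$.

By Bernstein's inequality, with probability at least $1-Cn^{-5}$, the mean $\overline H$ over the second batch satisfies

$$\|\overline H-\mathbb EH(X)\|\le C\sqrt{\frac{\ln n}{Jhn'}}+\frac{C\ln n}{J\varepsilon^{3/2}n'}\le C(c_1C_2)^{-1/2}\gamma^2+C\gamma^{7/2}.$$

We replace $p$ by $p+\overline H$. Choosing $c_1$, $C_2$ and $\gamma_0$ in the same order as before, we again obtain a $((\gamma/2)^2,\gamma/2)$-estimation of $M$.

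**Conclusion.** Apply Theorem 1, with accuracy $\gamma_0^2$, to the first half of the sample. A fixed finite $\gamma_0/2$-net of $\tilde M$ is a $(\gamma_0^2,\gamma_0)$-estimation of $M$, except with exponentially small probability. Run the stages $\gamma=\gamma_0,\gamma_0/2,\dots$ on disjoint batches of the second half for as long as enough observations remain, and return $\hat M=\hat M(\mathcal Z)$. If a step cannot be carried out, or if the output is not contained in $\overline B(0,R+1)$, return $\{0\}$.

There are $O(n)$ selections in total, so all stages succeed with probability at least $1-Cn^{-2}$. The batch sizes grow geometrically. The final value of $\gamma$ therefore satisfies $\gamma^{-\nu}\ln n\ge cn$ in the first case, and $\gamma^{-5}\ln n/\ln(1/\gamma)\ge cn$ in the second. In both cases $d_h(\hat M,M)\le C_1\gamma^2\le C\delta_n$. □

#### Proof of Proposition 1

The following models are also used for Theorems 3 and 4. Let $M_*$ be a smooth compact connected $d'$-dimensional manifold without boundary, with reach at least $2\tau$, that coincides with $\mathbb R^{d'}\times\{0\}$ in the unit ball. Let $\mu_*$ be its uniform law.

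For a smooth function $\beta$ supported in the ball of radius $1/2$ of $\mathbb R^{d'}$, let $M_\beta$ and $\mu_\beta$ be obtained by moving each point $(s,0)$ of the flat piece to $(s,0)+\beta(s)e_d$. Given a smooth $K$-Lipschitz function $\rho:\mathbb R^d\to[\rho_-,\rho_+]$, use the noise (2), and let $f_\beta$ be the density of $X$. By (G3), this model belongs to $\mathcal P(K)$ when $\|\beta\|_{\mathcal C^2}$ is small enough.

Choose $0<t<\min(K\rho_-,(\rho_+-\rho_-)/K,1/2)$. Take $\rho$ equal to $\rho_-$ on $B(0,t/4)$ and to $\rho_-+Kt/2$ outside $B(0,t)$. If $\|x\|\le\rho_-$, one of the two points $y=\pm te_1$ satisfies

$$\|x-y\|^2\le\rho_-^2+t^2<(\rho_-+Kt/2)^2 .$$

So there is $\delta\in(0,t/8)$ such that the centres close to $\pm te_1$ alone contribute a density of at least $c$ on the ball $B_*=B(0,\rho_-+2\delta)$. For $\beta$ supported in $B(0,\delta)$ with $|\beta|\le\delta$, the balls that move have radius $\rho_-$ and stay inside $B_*$. Therefore

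$$f_\beta\ge c\ \text{ on }B_*,\qquad f_\beta=f_0\ \text{ outside }B_*.\tag{15}$$

All these models have the same support, which proves the first claim.

By (15), the ratio $f_\beta/f_0$, set to $1$ outside $B_*$, is bounded above and below. Reweight the law of $(Y,X)$ in the model $\beta=0$ by $(f_\beta/f_0)(X)$. Then $Y$ still has support $M_*$, and $X$ has density $f_\beta$. All conditions of Definition 1 except isotropy hold, with a larger $L$. This proves the second claim. □

#### Proof of Theorem 3

Keep the preceding construction, and fix an integer $N>\alpha$. There is a smooth function $b$, supported in the unit ball of $\mathbb R^{d'}$ and with $\max|b|=1$, such that

$$\int P(s)\,b(s)^l\,ds=0\quad\text{for all polynomials $P$ of degree less than $N$ and all odd }l\le N.\tag{16}$$

Indeed these are finitely many odd continuous conditions on $b$. The Borsuk–Ulam theorem gives a solution on the sphere of any space of test functions of large enough finite dimension.

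For small $h$, choose $3h$-separated points $s_1,\dots,s_m$ in $B(0,\delta/2)$, with $m\ge ch^{-d'}$. Put
$$\beta_0(s)=ah^2\sum_{j=1}^mb\Big(\frac{s-s_j}{h}\Big),$$
where $a$ is a small constant, and let $\beta_j$ be obtained by changing the sign of the $j$-th term. These $m+1$ models belong to $\mathcal P(K)$, and their manifolds are at mutual distance at least $ah^2$.

By (15), the Kullback divergence of $f_{\beta_j}$ from $f_{\beta_0}$ is at most $C\|f_{\beta_j}-f_{\beta_0}\|_2^2$. This difference of densities is the convolution of $\mu_{\beta_j}-\mu_{\beta_0}$ with the density (2) of radius $\rho_-$. The Fourier transform of the latter is $O(\|\xi\|^{-(d+1)/2-\alpha})$ [18, Chapter IV]. Write $\xi=(\eta,\zeta)\in\mathbb R^{d'}\times\mathbb R^{d-d'}$. Then

$$\|f_{\beta_j}-f_{\beta_0}\|_2^2\le C\int\frac{|D(\xi)|^2}{\|\xi\|^{d+1+2\alpha}}\,d\xi,\qquad D(\xi)=\int e^{-i\eta\cdot s}\sin\big(ah^2\xi_d\,b(s/h)\big)\,ds .$$

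For $\|\xi\|\le1/h$, expanding the sine and the exponential and using (16) gives $|D(\xi)|\le Ch^{d'+2}\|\xi\|(h\|\xi\|)^N$. This region contributes at most

$$Ch^{2d'+4}\int_0^{1/h}(hu)^{2N}u^{-2\alpha}\,du\le Ch^\nu .$$

For fixed $\zeta$, Plancherel's formula gives $\int|D|^2\,d\eta\le Ch^{d'}\min(h^4\|\zeta\|^2,1)$. So the region $\|\xi\|>1/h$ contributes at most

$$Ch^{d'}\int\frac{\min(h^4\|\zeta\|^2,1)}{\max(1/h,\|\zeta\|)^{d+1+2\alpha}}\,d\zeta\le Ch^\nu+Ch^{d'+4}\int_{1/h}^{1/h^2}u^{-d'-2\alpha}\,du+Ch^{3d'+4\alpha+2}.$$

The divergence is therefore $O(h^\nu)$ if $d'+2\alpha>1$, and $O(h^5\ln(1/h))$ if $(d',\alpha)=(1,0)$.

Take $h=c'\sqrt{\delta_n}$ with $c'$ small. In both cases the divergences between the laws of the samples are at most $(\ln m)/10$. By Fano's method [19, Theorem 2.5], for every estimator there is one of these models under which the error is at least $ah^2/2$ with probability bounded away from zero. □

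#### Proof of Theorem 4

We use the models $M_\beta$ with another radius. For a small $\delta$, take $\rho(y)=(\rho_-+\rho_+)/2+Ky_1$ on $B(0,3\delta)$. Let $\phi$ be smooth, supported in $B(0,\delta)$ and equal to $1$ near $0$. Put

$$\beta_\pm(s)=\pm ah^2\phi(s)\sin(s_2/h).$$

For a small constant $a$ and small $h$, both models belong to $\mathcal P(K)$, and their manifolds are at distance at least $ah^2$.

Let $\phi_1$ be smooth, supported in $B(0,2\delta)$ and equal to $1$ on the support of $\phi$. Write $s=(s_1,s')$ and, for $|w|\le w_0$ with $w_0$ small, define

$$Q(x,s',w)=\int\phi_1(s)\,q_y(\|x-y\|)\,ds_1,\qquad y=(s,0)+w\phi(s)e_d .$$

The integrand is a smooth function times $u_+^\alpha$, where $u=\rho(y)^2-\|x-y\|^2$. At every point where $u=0$,

$$\frac{\partial u}{\partial s_1}\ge2\rho(y)\,(K-1-Cw_0)>0 .$$

Near such a point we can take $u$ as the variable of integration. A partition of unity then shows that $Q$ is $\mathcal C^\infty$. It has compact support in $(x,s')$ and does not depend on $h$.

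The difference $f_{\beta_+}(x)-f_{\beta_-}(x)$ is a constant multiple of $\int G(x,s',s_2/h)\,ds'$, where

$$G(x,s',\vartheta)=Q(x,s',ah^2\sin\vartheta)-Q(x,s',-ah^2\sin\vartheta).$$

This function is periodic in $\vartheta$ with mean zero, and its derivatives in $s'$ are bounded uniformly in $h$. We integrate by parts $k$ times in $s_2$, using periodic primitives in $\vartheta$ with mean zero. This gives $\|f_{\beta_+}-f_{\beta_-}\|_1\le C_kh^k$ for every $k$.

For $h=(C_kn)^{-1/k}$, the laws of the two samples are at total variation distance at most $1/2$. Le Cam's two-point bound gives $\mathcal R_n(K)\ge c_kn^{-2/k}$ for large $n$. Since $k$ is arbitrary, the theorem follows. □

## 3 Practical aspects

We summarize the estimator for $(d',\alpha)\ne(1,0)$. In the remaining case, the correction in step 2(d) is replaced by the average $\overline H$ defined in the proof, with the corresponding batches.

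**Algorithm 1: Estimation of $M$ by shell statistics**

*Data:* the sample $\mathcal X_n$. *Result:* a finite union of $d'$-dimensional discs.

1. From the empirical moments of half of the sample, compute a $(\gamma_0^2,\gamma_0)$-estimation $\mathcal Z$. Set $\gamma=\gamma_0$.
2. While at least $\lceil C_2\gamma^{-\nu}\ln n\rceil$ unused observations remain:
   - (a) take a batch of this size and set $h=c_1\gamma$;
   - (b) compute the patches $\hat M(\mathcal Z)$ and the anchors;
   - (c) for each anchor $p$, select a shell of largest radius in $\mathcal G_A$ among those with $|\overline W|\ge c_0h^{d'+\alpha}$;
   - (d) let $\mathcal Z$ be the set of the points $p+\overline V/\overline W$, and halve $\gamma$.
3. Return $\hat M(\mathcal Z)$.

For fixed parameters of the class, the number of operations is polynomial in $n$. Step 1 compares a fixed number of moments with a fixed list, and step 2 computes polynomially many sample means. Neither the density of $Y$ nor the noise density is estimated.

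The tuning constants depend on the parameters of the class. The constants $A$ and $c_0$ and the list used in step 1 come from compactness arguments, so the proofs give no numerical values for them. We have not carried out simulations.

## 4 Future work

Theorems 2 and 4 leave open the case $K=1$, the case of curves with $K>1$, and the range $\tau\sqrt{1-K^2}\le\rho_+<\tau$. In this last range, the directions retained by $\chi$ can meet $M$ a second time. The exact rate for $K>1$ is also unknown. It would be useful to have a quantitative form of Lemma 4, a data-driven choice of $\alpha$ and of the threshold, and an extension to manifolds with boundary.

## References

[1] E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.*, 47:177–204, 2019.

[2] C. Aaron. Convergence rate for the λ-medial-axis estimation under regularity conditions. *Electron. J. Stat.*, 13:2686–2716, 2019.

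[3] Y. Aizenbud and B. Sober. Non-parametric estimation of manifolds from noisy data. arXiv:2105.04754, 2021.

[4] H. Blum. A transformation for extracting new descriptors of shape. In *Models for the Perception of Speech and Visual Form*, pages 362–380. MIT Press, 1967.

[5] J.-D. Boissonnat, A. Lieutier, and M. Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. *J. Appl. Comput. Topol.*, 3:29–58, 2019.

[6] J. Capitao-Miniconi, É. Gassiat, and L. Lehéricy. Support and distribution inference from noisy data. arXiv:2304.09452, 2023.

[7] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 93:418–491, 1959.

[8] C. Fefferman, S. Ivanov, M. Lassas, and H. Narayanan. Fitting a manifold to data in the presence of large noise. arXiv:2312.10598, 2023.

[9] C. R. Genovese, M. Perone-Pacifico, I. Verdinelli, and L. Wasserman. The geometry of nonparametric filament estimation. *J. Amer. Statist. Assoc.*, 107:788–799, 2012.

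[10] C. R. Genovese, M. Perone-Pacifico, I. Verdinelli, and L. Wasserman. Manifold estimation and singular deconvolution under Hausdorff loss. *Ann. Statist.*, 40:941–963, 2012.

[11] C. R. Genovese, M. Perone-Pacifico, I. Verdinelli, and L. Wasserman. Minimax manifold estimation. *J. Mach. Learn. Res.*, 13:1263–1291, 2012.

[12] B. Gustafsson. On mother bodies of convex polyhedra. *SIAM J. Math. Anal.*, 29:1106–1117, 1998.

[13] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[14] R. Li and Z. Yao. Curvature-driven manifold fitting under unbounded isotropic noise. arXiv:2601.10133, 2026.

[15] C. L. Luengo Hendriks, M. van Ginkel, P. W. Verbeek, and L. J. van Vliet. The generalized Radon transform: sampling, accuracy and memory considerations. *Pattern Recognition*, 38:2494–2505, 2005.

[16] N. Puchkin and V. Spokoiny. Structure-adaptive manifold estimation. *J. Mach. Learn. Res.*, 23, 2022.

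[17] E. T. Quinto. Singularities of the X-ray transform and limited data tomography in $\mathbb R^2$ and $\mathbb R^3$. *SIAM J. Math. Anal.*, 24:1215–1225, 1993.

[18] E. M. Stein and G. Weiss. *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton University Press, 1971.

[19] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
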